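# DISCARDING EVERY CUT: A √n/ε METHOD WITH LINEAR STORAGE FOR CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

We consider the minimization of an expectation of convex functions on $\mathbb R^n$. The expectation is $L$-Lipschitz and has a minimizer of norm at most $R$. Sampled subgradients have variance at most $\sigma^2$, and each observation may be used at two points. We give a randomized method that stores a fixed number of vectors and reaches expected accuracy $\varepsilon$ after

$$\tilde O(\sqrt n\,LR/\varepsilon)+O(\sigma^2R^2/\varepsilon^2)$$

subgradient evaluations, where $\tilde O$ hides logarithms. No smoothness is assumed, and the second term is optimal. With exact subgradients, a variant carries only $O(n\log(2nLR/\varepsilon))$ bits between evaluations. The classical bound $L^2R^2/\varepsilon^2$ can therefore be beaten in nearly linear memory once $LR/\varepsilon$ exceeds $\sqrt n$ by a suitable polylogarithmic factor.

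## 1. INTRODUCTION

A stochastic program with complete recourse leads to the problem

$$\text{minimize } F(x)=E_w f(x,w),\qquad x\in\mathbb R^n. \tag{1.1}$$

Here $f(x,w)=\langle c(w),x\rangle+Q(x,w)$, and $Q$ is the value of the second-stage linear program. First-stage constraints can be included by a penalty (see Section 3). We use only the convexity of $f(\cdot,w)$. One second-stage solve gives a subgradient $g(x,w)$, and we call this an *evaluation*.

Stochastic quasigradient methods solve (1.1) with $O(n)$ storage and $O((L^2+\sigma^2)R^2/\varepsilon^2)$ evaluations (Nemirovski and Yudin [17]). This bound is quadratic in $1/\varepsilon$ even without noise. Cutting plane methods can avoid that cost by retaining many cuts, or, in the dual form of generalized programming, many grid points.

Gaivoronski and Nazareth [10] combined generalized programming with sampling and proved convergence when all grid points are kept. They listed purging among the changes needed when storage is limited. We take purging to its limit and ask whether a method that keeps no cuts can still improve on the quasigradient bound.

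It can. Put $\Lambda=LR/\varepsilon\ge1$. If each observation can be evaluated at two points, Theorem 1 gives expected error at most $\varepsilon$ after

$$O\Big(\sqrt n\,\Lambda\,\ln(2n\Lambda)\ln(2\Lambda)+\sigma^2R^2/\varepsilon^2\Big) \tag{1.2}$$

evaluations, with $O(n)$ stored numbers. Theorem 2 bounds the memory in bits when subgradients are exact.

To our knowledge the result is new even for $\sigma=0$. Woodworth and Srebro [19] asked how the number of evaluations depends on memory. The relevant earlier work is as follows.

a) Cutting plane methods need $\tilde O(n)$ exact evaluations and use about $n^2$ memory; see [21] for a recent method with quadratic work per iteration. Superlinear memory is necessary for this evaluation count at small accuracies (Marsden et al. [15], Chen and Peng [6], Menart et al. [16]).

b) With nearly linear memory, Blanchard, Zhang and Jaillet [3] improve on $\Lambda^2$ when $\Lambda\ge n^{\Omega(n)}$. We know of no earlier improvement when $\Lambda$ is polynomial in $n$. For feasibility problems with a separation oracle, Blanchard [2] shows that gradient descent is essentially optimal in linear memory. Randomized smoothing (Duchi et al. [8]) reduces the number of iterations but still uses order $\Lambda^2$ evaluations.

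c) With noise, Lan [12] separates the deterministic and statistical costs for smooth objectives. For nonsmooth ones, Marsden et al. [14] obtain $\tilde O(n+n\sigma^2R^2/\varepsilon^2)$ by cutting planes, and remove the second factor $n$ for isotropic noise. They use each observation once.

For example, if $\Lambda=n$ and $\sigma^2R^2/\varepsilon^2=n^{3/2}$, then (1.2) is $\tilde O(n^{3/2})$. The quasigradient bound is $n^2$, and the general bound of [14] is $\tilde O(n^{5/2})$.

Our method simulates Polyak's heavy ball [18], applying subgradients as impulses at random times. Ordinary impulses add spurious energy, and controlling that energy costs $\Lambda^2$ steps. We change the length of each impulse slightly, so that the spurious energy becomes a multiple of the logarithm of a volume ratio. The expected sum of these logarithms is $\tilde O(n)$ over a whole phase of the method.

Several ingredients are borrowed. Exponential step lengths appear in Even et al. [9] and Zhang and Cutkosky [20]. Friction is used to offset gradient noise by Chen et al. [5]. Piecewise deterministic samplers preserve a Gibbs law using gradients at random times [1, 4]; see Lu and Wang [13] for their rates under regularity assumptions. Lemma 2 is a time-reversal argument of the kind used by Crooks [7]. The control variate is that of Johnson and Zhang [11].

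Section 2 gives the algorithm and its analysis. Section 3 treats finite memory, tenders and constraints.

## 2. A CONCEPTUAL ALGORITHM

Measure lengths in units of $R$ and values in units of $\varepsilon/10$. Then $R=1$ and $\varepsilon=10$, and the rescaled $L$ is at least 1. The algorithm and all proofs use these units. Numerical constants have not been optimized. Set

$$\ell=\ln\big(3000n(L^2+\sigma^2)\big),\quad \theta=\frac1{n\ell},\quad a_0=\frac1{40\sqrt\ell},\quad s=\frac1{L\sqrt n},$$

$$J=\lceil\log_2 2L\rceil,\qquad K_j=\Big\lceil3000\big(L\sqrt n\,\ell+(2/3)^{J-j}\sigma^2\big)\Big\rceil,\quad 1\le j\le J.$$

We have $\ell\ge8$, and every $K=K_j$ satisfies

$$3000L\sqrt n\,\ell\le K\le2\ell e^\ell. \tag{2.1}$$

The length of an impulse is determined by a map of the real line. Let $\chi$ be the odd function with

$$\chi'(t)=\min\{1,\max\{0,\,2-20|t|\}\}.$$

Thus $\chi(t)=t$ for $|t|\le1/20$, $|\chi|\le3/40$, and $\chi'$ is 20-Lipschitz. Put $\chi_a(q)=\chi(aq)$ if $0\le a\le a_0$, and $\chi_a=0$ if $a>a_0$. With $\gamma$ the standard normal density, define the probability densities

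$$\nu_a^-(q)=e^{aq-\chi_a(q)-\omega(a)}\gamma(q),\qquad \nu_a^+(q)=(1-\chi_a(q))\gamma(q).$$

The number $\omega(a)$ normalizes the first. The second is normalized because $\chi_a$ is odd. Let $M_a$ be the increasing $C^1$ diffeomorphism of $\mathbb R$ given by

$$\int_{-\infty}^{M_a(q)}\nu_a^+=\int_{-\infty}^q\nu_a^-. \tag{2.2}$$

For $a>a_0$ we simply have $M_a(q)=q-a$ and $\omega(a)=a^2/2$.

**Step 1 (Initialize).** Set $\bar x=0$ and $j=1$.

**Step 2 (Begin a phase).** Put $K=K_j$ and $h=16/K$. Let $b$ be the average of $g(\bar x,w)$ over $K$ new observations. Draw $(x,p)$ uniformly from the cube of side $s$ centered at $(\bar x,0)\in\mathbb R^{2n}$. Draw $\kappa$ uniformly from $\{1,\dots,K\}$, and perform the pair of Steps 3 and 4 $\kappa$ times.

**Step 3 (Flight).** Draw an exponential time $\tau$ with mean $h$. Advance $(x,p)$ for time $\tau$ along

$$\dot x=p,\qquad \dot p=-p-x-b. \tag{2.3}$$

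**Step 4 (Impulse).** Draw a new observation $w$ and form

$$v=g(x,w)-g(\bar x,w),\qquad u=\tfrac{10}9v.$$

If $u=0$, put $a=q=0$ and leave $p$ unchanged. Otherwise set

$$a=\frac{h\|u\|}{\sqrt\theta},\qquad q=\frac{\langle u,p\rangle}{\|u\|\sqrt\theta},\qquad p\leftarrow p+\sqrt\theta\,\big(M_a(q)-q\big)\frac u{\|u\|}. \tag{2.4}$$

Discard $w$, $v$ and $u$.

**Step 5 (Iterate).** Set $\bar x=x$. If $j=J$, return $\bar x$. Otherwise increase $j$ and go to Step 2.

All draws are independent. A flight applies one $2\times2$ matrix to every pair $(x_i+b_i,p_i)$. Each step therefore costs $O(n)$ arithmetic operations and a fixed number of scalar function evaluations, one of them of $M_a$.

**Theorem 1.** *Suppose, in the original units, that:*

1. *Each $f(\cdot,w)$ is finite and convex on $\mathbb R^n$, each $f(x,\cdot)$ is integrable, and $g(x,w)\in\partial_xf(x,w)$ is jointly measurable.*
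2. *$F$ is $L$-Lipschitz and has a minimizer of norm at most $R$, and $0<\varepsilon\le LR$.*
3. *With $G(x)=E_wg(x,w)$, we have $E_w\|g(x,w)-G(x)\|^2\le\sigma^2$ for all $x$.*

*Then the output satisfies $EF(\bar x)-\min F\le\varepsilon$. The number of evaluations is always bounded by (1.2), with an absolute constant. Each observation is used at no more than two points, and only $O(n)$ numbers are stored besides the current observation.*

The proof rests on three lemmas. The first describes one impulse.

**Lemma 1.** *For all $a\ge0$ and $q\in\mathbb R$,*

$$0.9a\le q-M_a(q)\le1.1a, \tag{2.5}$$

$$\tfrac12\big(M_a(q)^2-q^2\big)+aq=\ln M_a'(q)+\ln\big(1-\chi_a(M_a(q))\big)+\chi_a(q)+\omega(a). \tag{2.6}$$

*Moreover, $\omega(a)\le2e^{-\ell}$ for $a\le a_0$.*

**Proof.** Differentiating (2.2) and taking logarithms gives (2.6). The other claims need proof only for $0<a\le a_0$. For a shift $t$,

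$$\frac d{dq}\ln\frac{\nu_a^-(q+t)}{\nu_a^+(q)}=-t+a\left[1-\chi'(aq+at)+\frac{\chi'(aq)}{1-\chi(aq)}\right].$$

If $0\le t\le1.1a$, the bracket differs from 1 by at most $22a^2+3/37<0.1$. The density ratio is therefore increasing for $t=0.9a$ and decreasing for $t=1.1a$.

An increasing ratio of probability densities implies $\int_{-\infty}^{q+t}\nu_a^-\le\int_{-\infty}^q\nu_a^+$, that is, $M_a(q+t)\le q$. A decreasing ratio implies the reverse inequality. This proves (2.5).

The function $\eta(q)=aq-\chi(aq)$ is odd, satisfies $|\eta(q)|\le a|q|$, and vanishes for $|q|\le2\sqrt\ell$. For standard normal $Z$, the Cauchy–Schwarz inequality gives

$$\omega(a)\le E[\cosh\eta(Z)-1]\le E\big[\cosh(aZ);\,|Z|>2\sqrt\ell\big]\le e^{a^2}\sqrt{2e^{-2\ell}}\le2e^{-\ell}.\qquad\square$$

We analyze one phase in a slightly more general form, which is needed again in Section 3. Fix $\bar x$, $b$ and an integer $K$ satisfying (2.1). Let the vector $v$ in Step 4 be a measurable subgradient $v(x,w)$ of a finite convex function $\varphi(\cdot,w)$. Assume that $\varphi(x)=E_w\varphi(x,w)$ is finite, write $\bar v(x)=E_wv(x,w)$, and suppose that for all $x$

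$$\varphi(x,w)\ge0,\qquad\|\bar v(x)\|\le2L,\qquad E_w\big[\|v\|^2;\,\|v\|>4L\big]\le16\sigma^2. \tag{2.7}$$

For the analysis, continue the phase for all $K$ steps. Let $S_t$ be the flow of (2.3) and $z_0$ the initial state. Flight $k$ ends at $(x_k,p_k)=S_{\tau_k}z_{k-1}$, and impulse $k$ produces $z_k=(x_k,p_k^+)$. By (2.5),

$$p_k^+=p_k-\lambda_khv_k,\qquad 1\le\lambda_k\le11/9. \tag{2.8}$$

The flow does not increase the distance to $(-b,0)$. Hence all states have finite second moments.

For any state $z$ and observation $w$, compute $a,q$ as in Step 4 and define

$$r(z,w)=1-\chi_a(q),\qquad\bar r(z)=E_wr(z,w).$$

Both lie in $[37/40,43/40]$. Put

$$\Xi_k=\ln M_{a_k}'(q_k)+\ln r(z_k,w_k)+\chi_{a_k}(q_k).$$

Multiplying (2.6) by $\theta$ gives

$$\tfrac12\|p_k^+\|^2-\tfrac12\|p_k\|^2+h\langle u_k,p_k\rangle=\theta\big(\Xi_k+\omega(a_k)\big). \tag{2.9}$$

In particular $\Xi_k$ is integrable. We shall also use the identity

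$$E\int_0^\tau\psi(t)\,dt=h\,E\psi(\tau), \tag{2.10}$$

valid for bounded measurable $\psi$ and exponential $\tau$ with mean $h$.

The next lemma is the main point: its bound has no term proportional to $K$.

**Lemma 2.** *For every fixed $y\in\mathbb R^n$,*

$$\sum_{k=1}^KE\,\Xi_k\le16n+1+n\ell+\tfrac12E\big(\|x_K-y\|^2+\|p_K^+\|^2\big).$$

**Proof.** Attach to flight $k$ and impulse $k$ the weights

$$A_k=e^{-n\tau_k}\,\bar r(z_{k-1})\exp\Big(\frac1h\int_0^{\tau_k}\big(1-\bar r(S_tz_{k-1})\big)dt\Big),\qquad B_k=M_{a_k}'(q_k)\frac{r(z_k,w_k)}{\bar r(z_k)}.$$

We show that both weighted transitions preserve Lebesgue measure on $\mathbb R^{2n}$. Let $\psi\ge0$ be measurable.

The Jacobian of $S_\tau$ is $e^{-n\tau}$. Integrating over the starting state $z$ and substituting $z'=S_\tau z$ gives

$$\int E_\tau[A\,\psi(S_\tau z)]\,dz=\int\psi(z')\int_0^\infty\frac{\bar r(S_{-\tau}z')}h\exp\Big(-\frac1h\int_0^\tau\bar r(S_{-t}z')\,dt\Big)d\tau\,dz'.$$

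The inner integral equals 1, so the right side is $\int\psi$.

For fixed $x$ and $w$, the impulse is a diffeomorphism in $p$ with Jacobian $M_a'(q)$. Write $z^+$ for the image of $z$. Changing variables in $p$ and using Fubini's theorem,

$$\int E_w[B\,\psi(z^+)]\,dz=\int\frac{E_wr(z',w)}{\bar r(z')}\psi(z')\,dz'=\int\psi.$$

Now let $\psi$ be the normal density with mean $(y,0)$ and identity covariance. The density of $z_0$ is $s^{-2n}$ on its support. Applying the two identities $K$ times, we get

$$E\Big[s^{2n}\psi(z_K)\prod_{k=1}^KA_kB_k\Big]\le1.$$

Jensen's inequality and $\ln(2\pi/s^2)\le\ell$ yield

$$\sum_kE\ln(A_kB_k)\le n\ell+\tfrac12E\big(\|x_K-y\|^2+\|p_K^+\|^2\big).$$

By (2.10), the integral term in $\ln A_k$ has expectation $E[1-\bar r(x_k,p_k)]=E\chi_{a_k}(q_k)$. Therefore

$$E\ln(A_kB_k)=E\,\Xi_k-nh+E\ln\bar r(z_{k-1})-E\ln\bar r(z_k).$$

On summing over $k$, the last two terms telescope to a number of absolute value less than 1. Since $Kh=16$, the lemma follows. $\square$

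Fix a vector $e$, which will be the sampling error in $b$. Let $x^*$ minimize

$$\Phi(x)=\varphi(x)+\langle b-e,x\rangle+\tfrac12\|x\|^2,$$

and define

$$\Delta(x)=\Phi(x)-\Phi(x^*),\qquad\Gamma(x)=\langle\bar v(x)+b-e+x,\;x-x^*\rangle.$$

Strong convexity gives

$$\Delta(x)\ge\tfrac12\|x-x^*\|^2,\qquad\Gamma(x)\ge\Delta(x)+\tfrac12\|x-x^*\|^2. \tag{2.11}$$

**Lemma 3.** *Under (2.1) and (2.7),*

$$E\Gamma(x_\kappa)\le\tfrac38\Delta(\bar x)+\tfrac1{64}\varphi(\bar x)+\tfrac14\varphi(x^*)+3\|e\|^2+360\sigma^2/K+2.$$

**Proof.** We first bound the average of $\|p_k\|^2$, using the energy

$$H(x,p)=\tfrac12\|p\|^2+\Delta(x)+\tfrac19\varphi(x)+\langle e,x-\bar x\rangle.$$

Along a flight, $t\mapsto\varphi(x(t))$ is Lipschitz. Wherever it is differentiable, the subgradient inequality on both sides of $t$ shows that its derivative is $\langle\bar v(x),p\rangle$. Thus, almost everywhere,

$$\dot H=-\|p\|^2+\tfrac{10}9\langle\bar v(x),p\rangle.$$

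By (2.10), flight $k$ changes $EH$ by $-hE\|p_k\|^2+hE\langle u_k,p_k\rangle$. Adding the impulse and using (2.9),

$$EH(z_K)+h\sum_kE\|p_k\|^2=EH(z_0)+\theta\sum_kE\big(\Xi_k+\omega(a_k)\big). \tag{2.12}$$

If $a_k>a_0$, then (2.1) gives $\|u_k\|>K/(640\ell\sqrt n)\ge75L/16$, so $\|v_k\|>4L$. In that case $\theta\omega(a_k)=h^2\|u_k\|^2/2$. Lemma 1, (2.1) and (2.7) now give

$$\theta\sum_kE\omega(a_k)\le2\theta Ke^{-\ell}+10Kh^2\sigma^2\le4+2560\sigma^2/K.$$

Lemma 2 with $y=x^*$, together with $\ell\ge8$, gives

$$\theta\sum_kE\,\Xi_k\le4+\tfrac1{16}E\big(\|x_K-x^*\|^2+\|p_K^+\|^2\big).$$

The initial state has mean $(\bar x,0)$ and total variance $1/(6L^2)$, and $E\|x_0-\bar x\|\le1/(2L)$. Since $\varphi$ is $2L$-Lipschitz,

$$EH(z_0)\le\Delta(\bar x)+\tfrac19\varphi(\bar x)+2.$$

Finally, split $x-\bar x=(x-x^*)+(x^*-\bar x)$ in the definition of $H$. Using (2.11) and $\varphi\ge0$,

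$$H(x,p)\ge\tfrac12\|p\|^2+\tfrac14\|x-x^*\|^2-\tfrac32\|e\|^2-\Delta(\bar x).$$

Substituting these four estimates in (2.12), we obtain

$$\tfrac14E\|p_K^+\|^2+h\sum_kE\|p_k\|^2\le D, \tag{2.13}$$

where $D=2\Delta(\bar x)+\frac19\varphi(\bar x)+\frac32\|e\|^2+10+2560\sigma^2/K$.

To pass from this bound to a bound on $\Gamma$, put

$$V(x,p)=\langle p,x-x^*\rangle+\tfrac12\|x-x^*\|^2.$$

Then $V\ge-\frac12\|p\|^2$ and $EV(z_0)\le\Delta(\bar x)+1$. Along a flight,

$$\dot V=\|p\|^2-\langle x+b,x-x^*\rangle.$$

By (2.8), impulse $k$ changes $V$ by $-h\lambda_kY_k$, where $Y_k=\langle v_k,x_k-x^*\rangle$. Convexity and nonnegativity give

$$Y_k\ge\varphi(x_k,w_k)-\varphi(x^*,w_k)\ge-\varphi(x^*,w_k).$$

Hence $\lambda_kY_k\ge Y_k-\frac29\varphi(x^*,w_k)$, however $\lambda_k$ depends on $w_k$. By (2.11) we also have $|\langle e,x-x^*\rangle|\le\frac19\Gamma(x)+\frac94\|e\|^2$. With (2.10), these inequalities imply

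$$EV(z_k)-EV(z_{k-1})\le h\,E\Big[\|p_k\|^2-\tfrac89\Gamma(x_k)+\tfrac29\varphi(x^*)+\tfrac94\|e\|^2\Big].$$

Sum over $k$ and use (2.13). As $\kappa$ is uniform and $Kh=16$,

$$\tfrac{128}9E\Gamma(x_\kappa)\le\Delta(\bar x)+1+2D+\tfrac{32}9\varphi(x^*)+36\|e\|^2.$$

Inserting the value of $D$ proves the lemma. $\square$

**Proof of Theorem 1.** Condition on $\bar x$ and $b$ in phase $j$. Apply Lemma 3 with

$$\varphi(x,w)=f(x,w)-f(\bar x,w)-\langle g(\bar x,w),x-\bar x\rangle,\qquad e=b-G(\bar x).$$

This function is nonnegative, and the vector $v$ of Step 4 is its subgradient. We have $\|\bar v\|\le2L$ and $E_w\|v-\bar v\|^2\le4\sigma^2$. If $\|v\|>4L$, then $\|v\|\le2\|v-\bar v\|$. So (2.7) holds.

Up to a constant, $\Phi(x)=F(x)+\frac12\|x\|^2$. Thus $x^*$, $\Delta$ and $\Gamma(x)=\langle G(x)+x,x-x^*\rangle$ are the same in every phase. Comparison with a minimizer of $F$ gives

$$\|x^*\|\le1,\qquad F(x)-\min F\le\Delta(x)+\tfrac12\le\Gamma(x)+\tfrac12.$$

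Direct expansion shows that

$$\varphi(\bar x)=0,\qquad\Gamma(\bar x)=\Delta(\bar x)+\varphi(x^*)+\tfrac12\|\bar x-x^*\|^2.$$

Also $E(\|e\|^2\mid\bar x)\le\sigma^2/K_j$. Writing $\bar x^j$ for the output of phase $j$, we conclude that

$$E\Gamma(\bar x^j)\le\tfrac12E\Gamma(\bar x^{j-1})+2+363\sigma^2/K_j\le\tfrac12E\Gamma(\bar x^{j-1})+2+\tfrac18(3/2)^{J-j}.$$

Since $\Gamma(0)\le L$, iteration gives $E\Gamma(\bar x^J)\le\frac12+4+\frac12=5$. The expected error is therefore below $\varepsilon=10$.

There are at most $3\sum_jK_j=O(P\ell+\sigma^2)$ evaluations, where $P=\sqrt n\,LJ$. Moreover,

$$\ell\le\ln(3000nL^2)+\ln(1+\sigma^2)\le\ln(3000nL^2P)+\sigma^2/P.$$

Returning to the original units gives (1.2). $\square$

The variance term in (1.2) cannot be improved when $\varepsilon\le LR/8$, whatever the storage and however often observations are reused. The standard example, in the original units, is

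$$f(x,w)=wx_1+\mu\max\{|x_1|-R,0\},\qquad\mu=4\varepsilon/R,$$

with $w$ normal of variance $\sigma^2$ and mean $\pm\mu$. An output with expected error at most $\varepsilon$ identifies the sign of the mean with probability at least $3/4$. This requires $\Omega(\sigma^2/\mu^2)$ observations.

## 3. EXTENSIONS

A count of real numbers does not by itself bound memory, so we now count bits. In the manner of [19, 15], only a bit string is carried from one evaluation to the next. Computation within a step is unrestricted. We allow a step to draw fresh real random numbers, which are forgotten when it ends.

**Theorem 2.** *Let $F$ be convex and satisfy assumption 2 of Theorem 1. Suppose that an exact, measurable subgradient $G(x)$ is available. In the model just described, there is a randomized method with expected error at most $\varepsilon$ that uses*

$$O\big(\sqrt n\,\Lambda\ln(2n\Lambda)\ln(2\Lambda)\big)\ \text{evaluations and}\ O\big(n\ln(2n\Lambda)\big)\ \text{bits}.$$

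**Proof.** Run the algorithm with $\sigma=0$ and $b=0$. In Step 4 use $v=G(x+sw)$, where $w$ is a standard normal vector. This is a subgradient of

$$\varphi(x,w)=F(x+sw)-\min F.$$

Since $\|v\|\le L$, condition (2.7) holds and $a\le a_0$ always. Take $e=0$. Jensen's inequality and $Ls\sqrt n=1$ give

$$F-\min F\le\varphi\le F-\min F+1.$$

Hence $\varphi(x^*)\le\Phi(x^*)\le3/2$ and $\varphi\le\Delta+3/2$. Lemma 3 yields

$$E\Delta(x_\kappa)\le\tfrac12\Delta(\bar x)+\tfrac52. \tag{3.1}$$

Now partition $\mathbb R^{2n}$ into cubes of side $\rho$, with $K\rho\sqrt{2n}\le1$. After impulse $k$, retain only the index of the cube containing $z_k$. Start the next flight from a fresh uniform point $\tilde z_k$ of that cube. At the end of a phase, take for $\bar x$ the position part of the cube's center.

Flights do not increase the norm of the state. Within one phase, the impulses add at most $20L$ to it, the initial draw at most 1, and the roundings at most 1. All states therefore have norm at most $22LJ$.

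The transition $z_k\mapsto\tilde z_k$ preserves Lebesgue measure. The weighted identities in Lemma 2 thus remain valid, with flight $k+1$ starting at $\tilde z_k$. The only change in the proofs of Lemmas 2 and 3 is that the three telescoping sums acquire the extra terms

$$\ln\bar r(\tilde z_k)-\ln\bar r(z_k),\qquad H(\tilde z_k)-H(z_k),\qquad V(\tilde z_k)-V(z_k).$$

On the ball of radius $22LJ$, the functions $H$, $V$ and $\Delta$ have Lipschitz constants polynomial in $L$. For the remaining term, write

$$\bar r(x,p)=1-E_w\,\chi\Big(\frac{10h}{9\theta}\langle G(x+sw),p\rangle\Big).$$

This is $10hL/(9\theta)$-Lipschitz in $p$. It is $1/s$-Lipschitz in $x$, because the normal densities with covariance $s^2I$ and means $x,x'$ have $L^1$ distance at most $\|x-x'\|/s$. Also $\bar r\ge37/40$.

Since $K$ is polynomial in $n$ and $L$, we can take $\rho=(2nL)^{-C}$, with $C$ absolute, so that all roundings in a phase, including the last, add at most $1/2$ to (3.1).

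We have $\Delta(0)\le L+1\le2L$. After $J$ phases, $E\Delta(\bar x)\le1+6$, and the expected error is at most $8.5<\varepsilon$. The cube index and the counters occupy $O(n\ln(2nL))$ bits. The number of evaluations is at most $JK$. $\square$

For $\Lambda\ge\sqrt n$ this memory is $O(n\ln2\Lambda)$, which is the order needed merely to write down an answer [19].

With nonstochastic tenders, the dimension under the square root can be replaced by the number of tenders.

**Theorem 1a.** *In addition to the assumptions of Theorem 1, suppose that*

$$f(x,w)=\langle c(w),x\rangle+Q(Tx,w),\qquad g(x,w)=c(w)+T^{\mathsf T}\pi(Tx,w),$$

*where $T$ is a fixed matrix of known rank $m\ge1$. Then the conclusion of Theorem 1 can be attained with $\sqrt m$ in place of $\sqrt n$ in (1.2).*

**Proof.** Replace $n$ by $m$ in $\theta$, in $K_j$ and in (2.1), leaving $\ell$ and $s$ unchanged. In Step 2 replace the uniform law on the cube by the normal law with the same mean and covariance.

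Let $U$ be the row space of $T$. The vector $v(x,w)$ lies in $U$ and depends on $x$ only through its projection on $U$. The projection of the state on $U\times U$ therefore follows the same algorithm in dimension $m$.Apply the proof of Lemma 2 to this projected process, using its initial density in place of $s^{-2n}$. The term $n\ell$ becomes at most $m\ln(12/s^2)\le m\ell$, and $16n$ becomes $16m$. The projected squared norms are at most the full ones. The proofs of Lemma 3 and Theorem 1 now apply with the new $\theta$ and $K_j$. $\square$

We close with three remarks on scope.

a) *First-stage constraints.* Let $X$ be a closed convex set onto which we can project. Suppose that $F$ is $L$-Lipschitz on $\mathbb R^n$ and has a minimizer over $X$ of norm at most $R$. Adding $L\,\mathrm{dist}(x,X)$ to $f$ at most doubles $L$ and leaves $\sigma$ unchanged. The penalized problem has the same optimal value, and projecting the output onto $X$ does not increase the penalized objective. Theorem 1 thus applies at the cost of one projection per evaluation.

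b) *What the proof needs.* Identity (2.12) requires true subgradients. Arbitrary separating vectors provide no energy function, so there is no conflict with [2]. Under noise, we also need convex sample functions and two evaluations per observation, in order to have $\varphi(x,w)\ge0$. We claim nothing for the single-evaluation model of [14] or for incomplete recourse.

c) *What remains open.* We do not know whether $\sqrt n\,\Lambda$ is optimal for nearly linear memory, or whether a deterministic method can attain it. The constants in the analysis are large, and no claim is made about practical performance.
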